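\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Robustness of \texttt{doc2vec}: a First-Order Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Editing a few words of a long document should have little effect on its vector representation.
For Paragraph Vector (\texttt{doc2vec}) this is not obvious, since the representation is defined by a minimization problem.
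Catellier, Vaiter, and Garreau proved it through a spectral study of the softmax Jacobian and a nonlinear Gr\"onwall inequality.
We give a one-page proof of their theorem, based on first-order optimality and the inequality $e^s\geq 1+s$.
Both constants of the theorem improve.
The admissible fraction of replaced tokens becomes linear in the regularization parameter instead of doubly exponentially small, and the Lipschitz constant grows at the optimal exponential rate in the norm of the embedding.
\end{abstract}

\section{Introduction}

Most language processing pipelines begin by turning a document into a vector, so a robustness guarantee for the pipeline usually requires one for this step.
When the vectorizer has a closed form, as concatenation and TF-IDF do, a direct computation suffices.
Paragraph Vector, or \texttt{doc2vec} \citep{le2014}, has none: it embeds a document by minimizing a cross-entropy loss, here with a ridge penalty of weight $\alpha>0$.

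The main result of \citet[Theorem~5.1]{catellier2023} deals with this case.
It states that replacing a fraction at most $c(\alpha)$ of the tokens moves the embedding $q_0$ by at most $L(\norm{q_0})$ times that fraction.
Its strength is that $L$ does not depend on $\alpha$, except through $\norm{q_0}$.
The proof occupies five appendices.
It follows the minimizer along an ordinary differential equation (ODE), bounds the spectrum and the local Lipschitz constant of the softmax Jacobian, computes the extrema of the softmax on a ball, and rules out blow-up with a new Gr\"onwall-type inequality.
This leads to our question:
\begin{quote}
\emph{Can the robustness of \texttt{doc2vec} be read \textbf{directly} from the optimality conditions?}
\end{quote}
It can.
Subtracting the optimality conditions at two points of the trajectory bounds a sum of two non-negative terms.
The first term shows that the logits move by at most one.
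Given this, the second term yields the theorem.

\paragraph{Contributions.}
We obtain:\\
$\bullet$ a \textbf{short, self-contained proof} of the theorem, for the whole trajectory and all three \texttt{doc2vec} models, with no estimate on the softmax Jacobian and no differential inequality (Theorem~\ref{th:main});\\
$\bullet$ \textbf{better constants}, so that the explicit version of the theorem \citep[Theorem~F.7]{catellier2023} follows as well (Appendix~\ref{sec:comparison});\\
$\bullet$ an example showing that our \textbf{dependency on $\norm{q_0}$ is sharp} (Proposition~\ref{prop:sharp}).

\paragraph{Related work.}
\emph{(Robustness of vectorizers).}
The formalization of \texttt{doc2vec}, the interpolation between two documents, and the observation that a replacement only affects nearby terms of the loss are all due to \citet{catellier2023}.
We know of no other published proof of their theorem, and we use none of their lemmas.\\
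\emph{(Algorithmic stability).}
Comparing two regularized problems that differ in a few terms is the classical argument of \citet{bousquet2002}, and it is our starting point.
Alone, it gives a Lipschitz constant of order $1/\alpha$, which falls short of the theorem.\\
\emph{(Self-concordance).}
Minimizers of logistic-type losses are commonly localized by generalized self-concordance (\citealp[Proposition~2]{bach2010}; \citealp{marteau2019}).
To take that route here, one would bound the third derivative by the second, integrate this differential inequality, and still need a lower bound on the Hessian.
Our argument has none of these steps.
The factor $1/(1+|s|)$ in our only lemma does come from this literature; see \citet[Lemma~9]{faury2020} for the sigmoid.\\
\emph{(Softmax inequalities).}
That lemma (Lemma~\ref{lem:softmax}) quantifies the monotonicity of the softmax \citep[Proposition~3]{gao2017}.
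Up to a numerical factor, it also follows from a Kullback--Leibler bound of \citet[Theorem~3.1]{conangla2026}, proved by integrating the Hessian and treating small and large perturbations separately.
We therefore claim no novelty for the inequality.
We prove it without derivatives, by writing its left-hand side as the divergence of \citet{jeffreys1946}, whose terms are all non-negative.

\paragraph{Notations.}
The Euclidean norm is $\norm{\cdot}$, the canonical basis of $\Reals^D$ is $\one_1,\ldots,\one_D$, and $\one$ is the all-ones vector.
We write $\smin$ and $\smax$ for the extreme singular values of the matrix $R$ introduced below, so that $\smin\norm{u}\leq\norm{Ru}\leq\smax\norm{u}$.
Gradients are taken with respect to $q$.

\section{Framework}

We keep the setting of \citet{catellier2023}.
A document of length $T$ is an element $x$ of $[D]^T$, where $[D]=\{1,\ldots,D\}$ is the dictionary.
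Given $S\subseteq[T]$, we write $B_S(x)$ for the set of documents of length $T$ that agree with $x$ outside $S$.
The goal is to bound the distance between the embeddings of $x$ and $\tilde x\in B_S(x)$ by a multiple of $|S|/T$.
When $S$ is exactly the set of positions where they differ, this is a \textbf{Lipschitz bound for the Hamming distance}.

\section{Paragraph Vector}

\subsection{The model in brief}

\paragraph{Local information.}
Fix a window size $\nu\geq1$ and put $k:=2\nu+1$.
The model predicts the tokens at positions $\mathcal T:=\{\nu+1,\ldots,T-\nu-1\}$, so that $|\mathcal T|\geq T-k$.
For $t\in\mathcal T$, the vector $h_t$ is built from the one-hot vectors $\one_{x_s}$ with $0<|s-t|\leq\nu$.
It is their average in PVDMmean, their concatenation in PVDMconcat, and zero in PVDBOW.
Two trained matrices, $P$ with $d$ rows and $R\in\Reals^{D\times d}$, turn it into $\pi_t:=RPh_t$.
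Since $Ph_t$ is zero, or an average or a sum of $2\nu$ columns of $P$,
\begin{equation}\label{eq:Pi}
\norm{\pi_t}\leq\Pi:=2\nu\,\smax\max_i\norm{P_{:,i}}\,,
\end{equation}
where we take $\Pi=0$ for PVDBOW.

\paragraph{Inference.}
Let $\sigma_j(z):=e^{z_j}/\sum_i e^{z_i}$ be the softmax.
The embedding of $x$ is
\[
q_0:=\operatorname*{arg\,min}_{q\in\Reals^d}\Big\{F(q)+\frac\alpha2\norm{q}^2\Big\}\,,
\qquad
F(q):=-\frac1T\sum_{t\in\mathcal T}\log\sigma_{x_t}(\pi_t+Rq)\,.
\]
Each term of $F$ is a log-sum-exp of affine functions minus an affine function.
Hence $F$ is smooth and convex, and
\begin{equation}\label{eq:gradient}
\nabla F(q)=\frac1T\sum_{t\in\mathcal T}R^\top r_t(q)\,,
\qquad
r_t(q):=\sigma(\pi_t+Rq)-\one_{x_t}\,.
\end{equation}
We write $G$ and $\tilde r_t$ for the counterparts of $F$ and $r_t$ built from $\tilde x$.

\subsection{Robustness result}

We first describe the object to be bounded and the idea of the proof.

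\paragraph{The trajectory.}
Let $\Psi(\mu,q):=(1-\mu)F(q)+\mu G(q)$ for $\mu\in[0,1]$.
The theorem concerns the solution of
\begin{equation}\label{eq:ode}
\big(\nabla^2\Psi(\mu,q(\mu))+\alpha\mathrm I\big)\,q'(\mu)+\partial_\mu\nabla\Psi(\mu,q(\mu))=0\,,
\qquad q(0)=q_0\,.
\end{equation}
This ODE says that $q(\mu)$ remains the critical point of $\Psi(\mu,\cdot)+\frac\alpha2\norm{\cdot}^2$.
In particular, $q(1)$ is the embedding of $\tilde x$, and each value of $\mu$ can be treated on its own.

\paragraph{One inequality, used twice.}
Let $v:=R(q(\mu)-q_0)$ be the displacement of the logits.
When $|S|/T$ is small, comparing the two critical point equations gives
\[
\underbrace{\frac{\alpha}{\smax^2}\norm{v}}_{\text{from the penalty}}
+\underbrace{\frac{3m}{4}\cdot\frac{\norm{v}}{1+\norm{v}}}_{\text{from the softmax}}
\leq 3k\frac{|S|}{T}\,,
\]
where $m$ is a lower bound on the probabilities predicted at $q_0$.
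The softmax term does not contain $\alpha$, but it saturates for large $v$.
The penalty term serves only to exclude that case.
This leads to:

\begin{theorem}[Bounded trajectories, explicit form]\label{th:main}
Assume that $\smin>0$ and $\operatorname{Im}(R)\subset\one^\perp$, and let $\alpha>0$.
For any $x\in[D]^T$, $S\subseteq[T]$, and $\tilde x\in B_S(x)$, Eq.~\eqref{eq:ode} has a unique solution on $[0,1]$.
Set
\[
c:=\frac1{4k}\min\Big(1,\frac{\alpha}{\smax^2}\Big)
\qquad\text{and}\qquad
L:=\frac{8kD}{\smin}\,e^{\sqrt2\,(\Pi+\smax\norm{q_0})}\,.
\]
If $|S|/T\leq c$, then
\[
\sup_{\mu\in[0,1]}\norm{q(\mu)-q_0}\leq L\,\frac{|S|}{T}\,.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proof}.
The hypotheses and the conclusion are those of \citet[Theorem~5.1]{catellier2023}: for a given trained model, \textbf{$c$ depends only on $\alpha$, and $L$ only on $\norm{q_0}$}.
Their explicit threshold is doubly exponentially small in $1/\alpha$, whereas $c$ is linear in $\alpha$ for small $\alpha$.
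Their Lipschitz constant has $5\sqrt2\,\smax\norm{q_0}$ in the exponent, whereas $L$ has $\sqrt2\,\smax\norm{q_0}$.
Appendix~\ref{sec:comparison} checks that our constants are at least as good for all values of the parameters.

\subsection{Sharpness}

A dictionary of two words is enough to test the dependency on $\norm{q_0}$.

\begin{proposition}[Sharpness of the exponent]\label{prop:sharp}
Consider PVDBOW with $D=2$, $d=1$, and $R=(1/2,-1/2)^\top$.
Let $\tilde x=(1,\ldots,1)$, and let $x$ differ from $\tilde x$ at a single position, which belongs to $\mathcal T$.
Let $\rho\geq1$ and $0<\alpha<1/(\rho(1+e^\rho))$.
Then, for all $T$ large enough,
\[
q_0\geq\rho\qquad\text{and}\qquad|q(1)-q_0|\geq\frac{e^{|q_0|}}{2T}\,.
\]
\end{proposition}

In this example $\sqrt2\,\smax=1$, and Theorem~\ref{th:main} gives the upper bound $16\sqrt2\,k\,e^{|q_0|}/T$.
Since $\rho$ is arbitrary, \textbf{the coefficient $\sqrt2$ of $\smax\norm{q_0}$ cannot be lowered in general}, however small one takes $c(\alpha)>0$.

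\section{Conclusion}

The robustness of \texttt{doc2vec} follows from its optimality conditions and one elementary inequality for the softmax.
The penalty sets the admissible fraction of replaced tokens, and the smallest predicted probability sets the Lipschitz constant.
We have not tried to optimize the factor $De^{\sqrt2\Pi}$, which is large for realistic models.
As in the original theorem, hierarchical softmax and negative sampling are not covered.

\appendix

\section{General organization}

Appendix~\ref{sec:proof} contains the entire proof of Theorem~\ref{th:main}.
Appendix~\ref{sec:complements}, which that proof does not use, compares the constants with the original ones and proves Proposition~\ref{prop:sharp}.

\section{Proof of the robustness result}\label{sec:proof}

\subsection{A lower bound for the softmax}

\begin{lemma}[Quantitative monotonicity of the softmax]\label{lem:softmax}
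For all $z\in\Reals^D$ and $v\in\one^\perp$,
\[
\langle\sigma(z+v)-\sigma(z),v\rangle\geq\frac{e^{-\sqrt2\norm{z}}}{D}\cdot\frac{\norm{v}^2}{1+\norm{v}}\,.
\]
\end{lemma}

The idea is to absorb the normalizing constant of the softmax into $v$, after which the coordinates can be treated separately.

\begin{proof}
Let $p:=\sigma(z)$.
Then $\sigma_j(z+v)=p_je^{w_j}$, where $w:=v-\kappa\one$ and $\kappa:=\log\sum_ip_ie^{v_i}$.
A difference of probability vectors is orthogonal to $\one$, so we may replace $v$ by $w$ in the second argument of the inner product:
\[
\langle\sigma(z+v)-\sigma(z),v\rangle
=\sum_jp_j(e^{w_j}-1)w_j
\geq\sum_jp_j\frac{w_j^2}{1+|w_j|}
\geq\Big(\min_jp_j\Big)\frac{\norm{w}^2}{1+\norm{w}}\,.
\]
The first inequality uses $e^s\geq1+s$ for $s\geq0$, and $e^s\leq1/(1+|s|)$ for $s<0$.
Since $v\perp\one$, we have $\norm{w}\geq\norm{v}$, and $s\mapsto s^2/(1+s)$ is increasing on $[0,\infty)$.
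Finally, $1/p_j=\sum_ie^{z_i-z_j}\leq De^{\sqrt2\norm{z}}$ for every $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\textbf{Step 1: integrating the ODE.}
The left-hand side of Eq.~\eqref{eq:ode} is the derivative of $\mu\mapsto\nabla\Psi(\mu,q(\mu))+\alpha q(\mu)$, and $\nabla F(q_0)+\alpha q_0=0$.
Thus a differentiable curve starting at $q_0$ solves Eq.~\eqref{eq:ode} if and only if
\begin{equation}\label{eq:critical}
\forall\mu\in[0,1],\qquad(1-\mu)\nabla F(q(\mu))+\mu\nabla G(q(\mu))+\alpha q(\mu)=0\,.
\end{equation}
Since $\Psi(\mu,\cdot)+\frac\alpha2\norm{\cdot}^2$ is strongly convex, this equation has exactly one solution for each $\mu$, and that solution is smooth in $\mu$ by the implicit function theorem.
This gives existence and uniqueness.

\medskip\noindent
\textbf{Step 2: comparing two critical points.}
Fix $\mu\in[0,1]$ and set
\[
q:=q(\mu)\,,\qquad u:=q-q_0\,,\qquad v:=Ru\in\one^\perp\,,\qquad z_t:=\pi_t+Rq_0\,,\qquad\varepsilon:=\frac{k|S|}{T}\leq\frac14\,.
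\]
We may assume that $u\neq0$.
Then $v\neq0$, and $S\neq\emptyset$ since otherwise $G=F$ and $q=q_0$.
Subtracting $\nabla F(q_0)+\alpha q_0=0$ from Eq.~\eqref{eq:critical} gives
\[
\alpha u+\nabla F(q)-\nabla F(q_0)=\mu\big(\nabla F(q)-\nabla G(q)\big)\,.
\]
Take the inner product with $u$ and use Eq.~\eqref{eq:gradient}:
\begin{equation}\label{eq:identity}
\alpha\norm{u}^2+\frac1T\sum_{t\in\mathcal T}\langle\sigma(z_t+v)-\sigma(z_t),v\rangle
=\frac\mu T\sum_{t\in\mathcal T}\langle r_t(q)-\tilde r_t(q),v\rangle\,.
\end{equation}

On the right, $r_t=\tilde r_t$ unless $t$ is within distance $\nu$ of $S$, which leaves at most $k|S|$ terms.
Both $r_t(q)$ and $\tilde r_t(q)$ are differences of two probability vectors, so they have norm at most $\sqrt2$.
The right-hand side is therefore at most $2\sqrt2\,\varepsilon\norm{v}\leq3\varepsilon\norm{v}$.

On the left, $\norm{u}\geq\norm{v}/\smax$, and the sum has at least $T-k\geq(1-\varepsilon)T\geq3T/4$ terms.
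By Lemma~\ref{lem:softmax} and Eq.~\eqref{eq:Pi}, each of them is at least $m\norm{v}^2/(1+\norm{v})$, where
\[
m:=\frac1D\,e^{-\sqrt2\,(\Pi+\smax\norm{q_0})}\,.
\]
Dividing Eq.~\eqref{eq:identity} by $\norm{v}$, we obtain
\begin{equation}\label{eq:key}
\frac{\alpha}{\smax^2}\norm{v}+\frac{3m}{4}\cdot\frac{\norm{v}}{1+\norm{v}}\leq3\varepsilon\,.
\end{equation}

\medskip\noindent
\textbf{Step 3: using the inequality twice.}
By assumption $\varepsilon\leq\alpha/(4\smax^2)$, so the first term of Eq.~\eqref{eq:key} gives $\norm{v}\leq1$.
The second term is then at least $3m\norm{v}/8$, whence $\norm{v}\leq8\varepsilon/m$.
We conclude that
\[
\norm{q(\mu)-q_0}\leq\frac{\norm{v}}{\smin}\leq\frac{8\varepsilon}{m\,\smin}=L\,\frac{|S|}{T}\,.
\]
\qed

\begin{remark}[A threshold without $\alpha$]
The conclusion also holds under the alternative condition $|S|/T\leq m/(8k)$.
In that case $\varepsilon\leq m/8\leq1/4$, so Eq.~\eqref{eq:key} is valid.
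Its second term alone gives $\norm{v}/(1+\norm{v})\leq1/2$, that is, $\norm{v}\leq1$, and Step~3 ends as before.
\end{remark}

\section{Omitted proofs about the constants}\label{sec:complements}

\subsection{Comparison with the original constants}\label{sec:comparison}

Put $s:=\smax^2/\alpha$.
Theorem~F.7 of \citet{catellier2023} is the bound of Theorem~\ref{th:main} with $c$ and $L$ replaced by
\[
c_0:=\frac1{2B}\exp\big(-2(AC+1)e^{10s}\big)
\qquad\text{and}\qquad
L_0:=2Ae^{C\norm{q_0}}\,,
\]
where $C:=5\sqrt2\,\smax$,
\[
A:=4\ell\nu De^{2\sqrt2\Pi}\frac{\smax}{\smin^2}\,,
\qquad
B:=64\ell\nu D\frac{\smax^2}{\smin^2}e^{10\sqrt2\Pi}\Big(\frac{\smax^2}{\smin^2}+\frac{\Pi}{D-1}\Big)\,.
\]
There, $\ell$ is a numerical constant such that at most $\ell\nu|S|$ positions are affected by the replacements.
One replacement can affect $k$ positions, so $\ell\nu\geq k$.

Since $\smax\geq\smin$, we get $2A\geq8kDe^{\sqrt2\Pi}/\smin$, and therefore $L\leq L_0$.
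Likewise $B\geq64k$.
Together with $2(AC+1)e^{10s}\geq s$, this gives
\[
c_0\leq\frac{e^{-s}}{128k}\leq\frac{\min(1,1/s)}{128k}\leq c\,.
\]
Theorem~\ref{th:main} thus has a weaker hypothesis and a stronger conclusion.

\subsection{Proof of Proposition~\ref{prop:sharp}}

By Eq.~\eqref{eq:gradient}, the embedding of a document with $N$ occurrences of token $2$ at positions in $\mathcal T$ solves $g(q)=N$, where
\[
g(q):=\frac{|\mathcal T|}{1+e^q}-\alpha Tq\,.
\]
Hence $g(q_0)=1$ and $g(q(1))=0$.
The function $g$ is strictly decreasing, so $q(1)>q_0$.
As $T\to\infty$, the ratio $g(\rho)/T$ tends to $1/(1+e^\rho)-\alpha\rho>0$.
For $T$ large enough we thus have $g(\rho)\geq1$, that is, $q_0\geq\rho\geq1$.
Then $g(q_0)>0$ implies $\alpha\leq\alpha q_0\leq e^{-q_0}$, and so
\[
\forall q\geq q_0,\qquad|g'(q)|\leq T(e^{-q}+\alpha)\leq2Te^{-q_0}\,.
\]
By the mean value theorem, $1=g(q_0)-g(q(1))\leq2Te^{-q_0}(q(1)-q_0)$.
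\qed

\end{document}
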